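\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,algorithm,algpseudocode,booktabs}
\usepackage{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newcommand{\rank}{{\rm rank}}
\newcommand{\diag}{{\rm diag}}
\newcommand{\T}{\intercal}
\newcommand{\D}{\mathcal D}

\begin{document}

\title{Adaptive Structured Matrix Completion with Optimal Dependence on the Principal Angles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Structured matrix completion recovers the missing block of an approximately low-rank matrix from fully observed rows and columns. The guarantee of Cai, Cai and Zhang multiplies the whole singular value tail by one factor, determined by a user-supplied threshold and by the worst angle between a singular subspace and the observed coordinates. We give a closed-form estimator for which the $k$th tail singular value is amplified only through the $k$th principal angle. It needs no additional input and no singular value gap. We then determine the price of not knowing the angles. If their largest secants $(a,b)$ are known only to lie in a downward closed set $\D$, the best attainable amplification is of order $ab\cdot\sup\{t:(ta,tb)\in\D\}$, under a mild nondegeneracy condition. A second estimator attains this order at all points of $\D$ at once. Its guarantee controls individual singular values of the error, and hence every Schatten-$q$ loss with $0<q\le\infty$. Lower bounds give the minimax rate for prescribed angles and tail singular values, and rule out a tuning-free guarantee when the rank is unknown.
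\end{abstract}

\section{Introduction}

Low-rank models make it possible to fill in large parts of a data matrix that were never measured. When entries are revealed at random, nuclear norm methods come with nearly optimal guarantees \citep{CR,KLT}. In genomic data integration \citep{CCZ}, causal panel analysis \citep{Athey} and electronic health records \citep{Tan}, however, entire blocks are absent by design.

For a single missing block, \citet{CCZ} introduced \emph{structured matrix completion} (SMC) and proved upper and lower bounds in Schatten norms. Their approach has been extended to tensors \citep{Zhang} and to data with additional sporadic missingness \citep{Tan}. The present paper strengthens their main theorem in the original deterministic model. We review a closely related literature and then describe the model and our results.

\subsection{Cross Approximation}

In numerical linear algebra, reconstruction from rows and columns is called skeleton, cross or CUR approximation \citep{GTZ}. \citet{CD} and \citet{OZ} obtained spectral norm bounds without a singular value gap, by truncating the intersection of the rows and columns at the noise level. \citet[Theorems 4.2 and 4.6]{HH} gave perturbation bounds in all Schatten norms, whose second-order terms are controlled through a cutoff or a gap. \citet[Theorem 3.3]{PN} proved a bound in all unitarily invariant norms in terms of the conditioning of the sampled columns.

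These general bounds multiply a norm of the residual by norms of pseudoinverses. They do not pair individual singular values with individual angles. Nor do they say what is achievable when the rank, the noise level and the conditioning are all unknown. Both points matter in data integration, where the analyst cannot choose the rows and columns.

\subsection{Structured Matrix Completion Model}

Partition $A\in\mathbb R^{p_1\times p_2}$ as
\[
A=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix},
\qquad A_{11}\in\mathbb R^{m_1\times m_2},\quad m_1<p_1,\quad m_2<p_2 .
\]
An estimator of $A_{22}$ is any function of the other three blocks. Let $A_{\max(r)}$ be a rank-$r$ truncation of the singular value decomposition (SVD) of $A$, and put $A_{-\max(r)}=A-A_{\max(r)}$. Let $U_{11}$ and $V_{11}$ consist of the observed coordinates of the leading $r$ left and right singular vectors. Theorem 2 of \citet{CCZ} assumes the gap condition
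\begin{equation}\label{gap}
\sigma_{r+1}(A)\le\tfrac14\,\sigma_r(A)\,\sigma_{\min}(U_{11})\,\sigma_{\min}(V_{11}).
\end{equation}
Given a threshold $T_R\ge1.36/\sigma_{\min}(U_{11})+0.35$, but not $r$, their estimator satisfies
\begin{equation}\label{old}
\|\hat A_{22}-A_{22}\|_q\le6.5\,T_R\Big(\frac1{\sigma_{\min}(V_{11})}+1\Big)\|A_{-\max(r)}\|_q,
\qquad1\le q\le\infty .
\end{equation}
A second estimator, with a column threshold $T_C$, satisfies the transposed bound. The authors point out that the theorem does not indicate how to pick the thresholds or which estimator to prefer, and they leave general singular value decay open.

We keep track of all the angles. Let $a_1\ge\dots\ge a_r$ and $b_1\ge\dots\ge b_r$ be the reciprocals of the singular values of $U_{11}$ and $V_{11}$, and put $a_k=b_k=1$ for $k>r$. With the same input $T_R$ and without \eqref{gap}, Theorem \ref{th1} gives
\begin{equation}\label{new}
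\|\hat A_{22}-A_{22}\|_q\le4\,T_R\Big(\sum_{k\ge1}b_k^q\,\sigma_{r+k}^q(A)\Big)^{1/q}.
\end{equation}
The factor $b_1=1/\sigma_{\min}(V_{11})$ now multiplies a single term, and $b_k=1$ in all but $r$ terms. Given both thresholds, one estimator satisfies both the row and the column bound.

Theorem \ref{th2} accepts much more general information on the angles and bounds individual singular values of the error. Together with the lower bound of Theorem \ref{th3}, it identifies the amplification factors that an estimator can have. For instance, the threshold $T_R$ in \eqref{old} cannot be replaced by a multiple of $1/\sigma_{\min}(U_{11})$, whatever the estimator. If it is known only that $a_1b_1\le\tau$, the optimal factor is of order $\sqrt{\tau a_1b_1}$.

\subsection{Organization of the Paper}

Section \ref{method} constructs the two estimators. Section \ref{theory} states the upper and lower bounds and their consequences, and Section \ref{disc} discusses their scope. Technical tools and all proofs are in the Supplement, which follows the references.

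\section{Structured Matrix Completion: Methodology}\label{method}

We first fix notation. For a matrix $B$, let $\sigma(B)=(\sigma_k(B))_{k\ge1}$ list its singular values in nonincreasing order, followed by zeros. For $0<q\le\infty$, we write $\|x\|_q$ for the $\ell_q$ (quasi-)norm of a sequence, $\|B\|_q=\|\sigma(B)\|_q$ and $\|B\|=\sigma_1(B)$. The pseudoinverse is $B^\dagger$. For symmetric $B$, the matrix $B_+$ is obtained by replacing the negative eigenvalues with zero. The first $m_2$ columns of a $p_1\times p_2$ matrix $B$ are denoted by $B_{\bullet1}$. We put $x\vee y=\max(x,y)$ and
\[
N=\min(p_1-m_1,\;p_2-m_2).
\]

Let $L\in\mathbb R^{p_1\times p_2}$ have rank $r\ge0$. Take an orthonormal basis $U\in\mathbb R^{p_1\times r}$ of its column space, and let $U_{11}$ be the first $m_1$ rows of $U$. Define $\infty\ge a_1(L)\ge\dots\ge a_r(L)\ge1$ so that the numbers $a_k(L)^{-2}$ are the eigenvalues of $U_{11}^\T U_{11}$, and put $a_k(L)=1$ for $k>r$. These are the secants of the principal angles between the column space and the span of the observed coordinates. Define $b_k(L)$ in the same way from the row space and its first $m_2$ coordinates. We call $(a_k(L),b_k(L))_{k\ge1}$ the \emph{profile} of $L$.

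Our upper bounds apply to any decomposition $A=L+E$, and the estimators do not depend on the decomposition. The choice $L=A_{\max(r)}$ gives $\sigma_k(E)=\sigma_{r+k}(A)$.

\subsection{Exact Low-rank Matrix Recovery}

For $X\in\mathbb R^{(p_1-m_1)\times m_1}$ and $Y\in\mathbb R^{m_2\times(p_2-m_2)}$, write
\[
\tilde X=[\,-X\;\;I\,],\qquad\tilde Y=\begin{bmatrix}-Y\\I\end{bmatrix}.
\]
The equation $\tilde XL=0$ says that $X$ maps the observed rows of $L$ to the remaining rows. The profile controls the size of such an $X$.

\begin{Proposition}\label{prop}
Let $L$ have profile $(a_k,b_k)$ and let $h\ge0$ be an integer. If $a_{h+1}<\infty$, there is an $X$ with
\[
\rank(\tilde XL)\le h\quad\text{and}\quad\sigma_k(\tilde X)\le a_{h+k}\ \text{ for all }k\ge1.
\]
If $b_{h+1}<\infty$, there is a $Y$ with $\rank(L\tilde Y)\le h$ and $\sigma_k(\tilde Y)\le b_{h+k}$ for all $k\ge1$.
\end{Proposition}

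For all $W$ and $Y$ of compatible sizes, expanding the product gives
\begin{equation}\label{identity}
A_{22}-WA_{12}=[\,-W\;\;I\,]\,A\tilde Y+(A_{21}-WA_{11})Y .
\end{equation}
This is a block form of the oblique projection identity used in CUR analysis; see, for example, \citet[proof of Theorem 3.3]{PN}. If $A=L$ has a finite profile, Proposition \ref{prop} with $h=0$ shows that both terms vanish for $W=A_{21}A_{11}^\dagger$. This recovers the formula $A_{22}=A_{21}A_{11}^\dagger A_{12}$.

\subsection{Approximate Low-rank Matrix Recovery}

When $E\ne0$, the matrices $A_{21}A_{11}^\dagger$ and $A_{11}^\dagger A_{12}$ can be arbitrarily large. Our first procedure enlarges $A_{11}$ in the directions where it is too small relative to $A_{21}$ or $A_{12}$. The correction is a matrix rather than a scalar cutoff, which allows its singular values to follow those of $E$.

\begin{algorithm}[H]
\caption{SMC with row and column thresholds}\label{alg1}
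\begin{algorithmic}[1]
\State Input: $A_{11},A_{12},A_{21}$ and $T_R,T_C\in(0,\infty]$, not both infinite.
\State Append zero observed rows or columns until $A_{11}$ is square. Compute a full SVD $A_{11}=P\Lambda Q^\T$, and put $Z_{21}=A_{21}Q$ and $Z_{12}=P^\T A_{12}$.
\State With $\infty^{-2}=0$, compute
\[
\Gamma_R=\big(T_R^{-2}Z_{21}^\T Z_{21}-\Lambda^2\big)_+,\qquad
\Gamma_C=\big(T_C^{-2}Z_{12}Z_{12}^\T-\Lambda^2\big)_+ .
\]
\State Put $S=(\Lambda^2+\Gamma_R+\Gamma_C)^{1/2}$ and return $\hat A_{22}=Z_{21}S^\dagger Z_{12}$.
\end{algorithmic}
\end{algorithm}

Two thresholds are only one way to express what is known. One might instead trust that at least one threshold is valid, or that only a few angles are large. Call a nonempty set $\D\subseteq[1,\infty)^2$ a \emph{prior set} if it is downward closed, that is, if $(a,b)\in\D$ implies $[1,a]\times[1,b]\subseteq\D$. Our second procedure takes prior sets $\D_1\supseteq\D_2\supseteq\cdots$, where $\D_k$ is meant to contain $(a_k,b_k)$. It has two stages.

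\begin{enumerate}
\item For $h=0,1,3,7,\dots$, a pilot estimator keeps as many singular values of $A_{11}$ as $\D_{h+1}$ permits, ignoring $2h$ exceptional directions. Selecting the largest rank that passes a test of this kind is an idea of \citet{CCZ}, whose test uses one spectral norm.
\item The pilots are merged into one matrix that is nearly as accurate as each pilot at that pilot's singular value index. The pairwise comparisons follow \citet{Lepski}. The passage to a geometrically decreasing subsequence is a device from real interpolation theory \citep{BK}.
\end{enumerate}

\begin{algorithm}[H]
\caption{SMC with prior sets}\label{alg2}
\begin{algorithmic}[1]
\State Input: $A_{11},A_{12},A_{21}$ and prior sets $\D_1\supseteq\D_2\supseteq\cdots$. Put $J=\lceil\log_2N\rceil$.
\State Fix an SVD of $A_{11}$, and put $G_s=\big((A_{11})_{\max(s)}\big)^\dagger$ for $0\le s\le\rank(A_{11})$.
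\For{$j=0,\dots,J$}
\State Put $h=2^j-1$ and $d_j=6h$. Let $s_j$ be the largest $s$ such that
\begin{equation}\label{test}
\Big(1\vee\tfrac12\sigma_{2h+1}(A_{21}G_s),\;1\vee\tfrac12\sigma_{2h+1}(G_sA_{12})\Big)\in\D_{h+1}.
\end{equation}
\State Put $F_j=A_{21}G_{s_j}A_{12}$.
\EndFor
\State Put $\delta_J=0$ and $\delta_j=\max_{j\le i<l\le J}\sigma_{d_i+d_l+1}(F_i-F_l)$ for $j<J$.
\State Put $j_0=0$. While $j_u<J$, let $j_{u+1}$ be the least $j>j_u$ with $\delta_j\le\delta_{j_u}/2$. This gives $0=j_0<\dots<j_c=J$.
\State Return
\[
\hat A_{22}=F_J+\sum_{u=0}^{c-1}\big(F_{j_u}-F_{j_{u+1}}\big)_{\max(d_{j_u}+d_{j_{u+1}})}.
\]
\end{algorithmic}
\end{algorithm}

Since $G_0=0$, the value $s=0$ always satisfies \eqref{test}. Apart from matrix products and membership tests, the algorithm uses $O(\min(m_1,m_2)+J^2)$ SVDs.

\section{Theoretical Analysis}\label{theory}

Theorems \ref{th1} and \ref{th2} bound the errors of the two algorithms. Theorem \ref{th3} is the lower bound, and Corollaries \ref{cor1} and \ref{cor2} give the resulting optimal rates.

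\begin{Theorem}\label{th1}
Let $A=L+E$, where $L$ has profile $(a_k,b_k)$ with $a_1,b_1<\infty$. Suppose $T_R\ge1.36\,a_1$ and $T_C\ge1.36\,b_1$. Then for $1\le q\le\infty$, Algorithm \ref{alg1} satisfies
\begin{align}
\|\hat A_{22}-A_{22}\|_q&\le4\min\Big\{T_R\big\|\big(b_k\sigma_k(E)\big)_k\big\|_q,\;T_C\big\|\big(a_k\sigma_k(E)\big)_k\big\|_q\Big\},\label{b1}\\
\|\hat A_{22}-A_{22}\|_q&\le8\,\big\|\big(\min(T_Rb_k,T_Ca_k)\,\sigma_k(E)\big)_k\big\|_q .\label{b2}
\end{align}
A term containing an infinite threshold is omitted from each minimum. Both bounds hold more generally in every unitarily invariant norm, with sequences read as diagonal matrices.
\end{Theorem}

\begin{Remark}\rm
Taking $T_C=\infty$ and $L=A_{\max(r)}$ gives \eqref{new}, which implies \eqref{old} for the new estimator because $b_k\le b_1$. The gain can be arbitrarily large. If $r=1$ and the tail consists of $K$ singular values equal to $\varepsilon$, the bound \eqref{old} is $6.5\,T_R(b_1+1)K^{1/q}\varepsilon$, while \eqref{new} is at most $4\,T_R(b_1+K^{1/q})\varepsilon$.
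\end{Remark}

The guarantee for Algorithm \ref{alg2} involves the following function of a prior set $\D$ and a point $(a,b)\in\D$:
\begin{equation}\label{R}
R_\D(a,b)=\sup_{(a',b')\in\D}\min(a'b,\,ab')=ab\cdot\sup\{t\ge1:(ta,tb)\in\D\}.
\end{equation}
The two expressions agree because $\min(a'b,ab')=tab$ for $t=\min(a'/a,b'/b)$ and $\D$ is downward closed. The first shows that $R_\D(a,b)$ is nondecreasing in $a$, $b$ and $\D$. The second shows that it is at least $ab$, and that it is finite unless $\D=[1,\infty)^2$.

\begin{Theorem}\label{th2}
Let $\D_1\supseteq\D_2\supseteq\cdots$ be prior sets with $\D_1\ne[1,\infty)^2$. Let $A=L+E$, where $L$ has profile $(a_k,b_k)$. If $(a_l,b_l)\in\D_l$ for all $l\ge k$, then Algorithm \ref{alg2} satisfies
\begin{equation}\label{sv}
\sigma_{48k-47}(\hat A_{22}-A_{22})\le56\,w_k\,\sigma_k(E),\qquad\text{where }w_k=R_{\D_k}(a_k,b_k).
\end{equation}
In particular, if $(a_l,b_l)\in\D_l$ for all $l\ge1$, then for $0<q\le\infty$,
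\begin{equation}\label{sq}
\|\hat A_{22}-A_{22}\|_q\le C_q\big\|\big(w_k\sigma_k(E)\big)_{k\le N}\big\|_q,\qquad C_q=56\cdot48^{1/q}.
\end{equation}
\end{Theorem}

\begin{Remark}\rm
Inequality \eqref{sv} places no condition on the first $k-1$ angles or on the first $k-1$ singular values of $E$. It therefore remains informative when $\sigma_{\min}(U_{11})=0$. A few unobserved factors or gross low-rank errors can spoil only a proportional number of directions of the estimate.
\end{Remark}

\begin{Remark}\rm
Let $p_1=p_2=p$, $m_1=m_2=m$ and $r\le m\le p/2$. Suppose that $A_{\max(r)}$ has $a_1,b_1\le T=2\sqrt{p/m}$, which is the regime of randomly sampled rows and columns in \citet[Corollary 1]{CCZ}. Take $\D_k=[1,T]^2$ for $k\le m$ and $\D_k=\{(1,1)\}$ for $k>m$, a choice that does not use $r$. Then $w_k\le T^2$ for $k\le r$, $w_k=T$ for $r<k\le m$, and $w_k=1$ for $k>m$. Hence
\[
\|\hat A_{22}-A_{22}\|_1\le C_1(rT^2+mT+p)\,\sigma_{r+1}(A)\le7C_1\,p\,\sigma_{r+1}(A).
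\]
For a flat tail this is a constant multiple of $\|A_{-\max(r)}\|_1$. The bound of that corollary is $29(p/m)\|A_{-\max(r)}\|_1$.
\end{Remark}

We now turn to lower bounds. Any guarantee of the type above forces exact recovery when $E=0$. The next theorem shows that a matrix with good angles and a small tail can have the same observed blocks as an exactly low-rank matrix with worse angles.

\begin{Theorem}[Lower Bound]\label{th3}
Let $0\le r\le\ell\le K\le N$ and $r+\ell\le\min(m_1,m_2)$. Let $(a_k)$, $(b_k)$, $(a_k')$, $(b_k')$ be nonincreasing sequences in $[1,\infty)$ with $a_k\le a_k'$ and $b_k\le b_k'$. Assume that
\[
a_k=b_k=1\ \ (k>r),\qquad a_k',b_k'>1\ \ (k\le\ell),\qquad a_k'=b_k'=1\ \ (k>\ell).
\]
Let $\varepsilon_1\ge\dots\ge\varepsilon_K>0$ and $0<\eta<1$. For every sufficiently large $\mu$, there are $A,A'\in\mathbb R^{p_1\times p_2}$ with the same observed blocks and the following properties.
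\begin{enumerate}
\item The nonzero singular values of $A$ are $\mu$, repeated $r$ times, followed by
$\varepsilon_1,\varepsilon_1,\dots,\varepsilon_\ell,\varepsilon_\ell$, $\varepsilon_{\ell+1},\dots,\varepsilon_K$. The profile of $A_{\max(r)}$ is $(a_k,b_k)$.
\item The matrix $A'$ has rank $r+\ell$, and $a_k(A')\le a_k'$ and $b_k(A')\le b_k'$ for all $k$.
\item Every estimator that recovers $A_{22}'$ exactly satisfies, at $A$,
\begin{equation}\label{lower}
\sigma_k(\hat A_{22}-A_{22})=\sigma_k(A_{22}'-A_{22})\ge(1-\eta)\min(a_k'b_k,\,a_kb_k')\,\varepsilon_k,\qquad k\le K.
\end{equation}
\end{enumerate}
If $\ell=r$ and $(a_k',b_k')=(a_k,b_k)$ for all $k$, one can instead have each $\varepsilon_k$ occur once and $\rank(A')=r$. This version needs only $r\le\min(m_1,m_2)$ in place of $r+\ell\le\min(m_1,m_2)$.
\end{Theorem}

\begin{Remark}\rm
Take $\D_k=[1,a_k']\times[1,b_k']$. The weights in \eqref{lower} are then exactly the $w_k$ of Theorem \ref{th2}. They are nonincreasing, and each $\varepsilon_k$ occurs at most twice in the tail of $A$. So any estimator that is exact on matrices with profile in these sets has
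\[
\|\hat A_{22}-A_{22}\|_q\ge(1-\eta)\,2^{-1/q}\,\big\|\big(w_k\sigma_{r+k}(A)\big)_k\big\|_q .
\]
This matches \eqref{sq} at every profile covered by Theorem \ref{th3}, and not only at the worst one. Since $\mu$ is arbitrarily large, a gap condition does not help.
\end{Remark}

We next determine which bounds of the form \eqref{old} are possible. Fix $0<q\le\infty$ and a prior set $\D$. Call $\varphi:\D\to[0,\infty)$ \emph{attainable} if a single estimator satisfies
\begin{equation}\label{attain}
\|\hat A_{22}-A_{22}\|_q\le\varphi(a_1,b_1)\,\|A_{-\max(r)}\|_q
\end{equation}
for all $A$ and $r$ such that the leading secants $(a_1,b_1)$ of $A_{\max(r)}$ lie in $\D$. Call $\D$ \emph{nondegenerate} if each of its points is coordinatewise at most some point of $\D\cap(1,\infty)^2$.

\begin{Corollary}[Price of Adaptation]\label{cor1}
Let $\min(m_1,m_2)\ge2$ and let $\D$ be a nondegenerate prior set.
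\begin{enumerate}
\item If $\D\ne[1,\infty)^2$, then $C_qR_\D$ is attainable.
\item Every attainable $\varphi$ satisfies $\varphi\ge2^{-1/q}R_\D$ at every point of $\D$. This remains true if \eqref{attain} is required only for $r\in\{1,2\}$ and only under \eqref{gap}.
\end{enumerate}
In particular, no finite function is attainable on $[1,\infty)^2$.
\end{Corollary}

Thus there is, up to constants, a pointwise smallest attainable function. It exceeds $ab$ by the largest factor by which $(a,b)$ can be dilated within $\D$. Table \ref{tab} gives examples. The last assertion is consistent with Theorem 1 of \citet{CCZ}, which needs no threshold but assumes that $r$ is known.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
What is known&$\D$&$R_\D(a,b)$\\
\midrule
The row threshold is valid&$a\le T_R$&$T_Rb$\\
Both thresholds are valid&$a\le T_R$ and $b\le T_C$&$\min(T_Rb,T_Ca)$\\
At least one threshold is valid&$a\le T_R$ or $b\le T_C$&$\max(T_Rb,T_Ca)$\\
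The product is bounded&$ab\le\tau$&$\sqrt{\tau ab}$\\
\bottomrule
\end{tabular}
\caption{Optimal amplification factors, up to constants, for $T_R,T_C,\tau>1$.}\label{tab}
\end{table}

Finally, we give the minimax rate when bounds on all the angles are available.

\begin{Corollary}[Prescribed Angles and Spectrum]\label{cor2}
Let $1\le r\le\min(m_1,m_2,N)$. Let $(a_k)$, $(b_k)$, $(\varepsilon_k)$ be finite-valued, positive and nonincreasing, with $a_k,b_k>1$ for $k\le r$ and $a_k=b_k=1$ for $k>r$. Let $\mathcal F$ be the class of matrices $A$ such that, for some choice of $A_{\max(r)}$ and all $k$,
\[
a_k(A_{\max(r)})\le a_k,\qquad b_k(A_{\max(r)})\le b_k,\qquad\sigma_{r+k}(A)\le\varepsilon_k .
\]
Then for $1\le q\le\infty$,
\[
\tfrac12\big\|(a_kb_k\varepsilon_k)_{k\le N}\big\|_q\le\inf_{\hat A_{22}}\sup_{A\in\mathcal F}\|\hat A_{22}-A_{22}\|_q\le C_q\big\|(a_kb_k\varepsilon_k)_{k\le N}\big\|_q .
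\]
The estimator in the upper bound uses neither $q$ nor $(\varepsilon_k)$.
\end{Corollary}

\begin{Remark}\rm
Under the constraints $\sigma_{\min}(U_{11})\ge M_1$ and $\sigma_{\min}(V_{11})\ge M_2$, with $0<M_1,M_2<1$, the rate is of order
\[
\frac{\|(\varepsilon_k)_{k\le r}\|_q}{M_1M_2}+\|(\varepsilon_k)_{r<k\le N}\|_q .
\]
Only $r$ tail singular values are amplified. The lower bound of \citet[Theorem 3]{CCZ} uses a tail with exactly $r$ nonzero singular values, and so does not detect this effect.
\end{Remark}

\section{Discussions}\label{disc}

The difficulty of SMC is governed by a pairing of the $k$th tail singular value with the $k$th principal angles. When the rank is unknown, a relative error guarantee requires some information on those angles, and \eqref{R} quantifies what each kind of information is worth. There is no need to choose between row and column thresholding. Algorithm \ref{alg1} attains the better bound when both thresholds are valid, and Algorithm \ref{alg2} can be run so as to tolerate the failure of either one.

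The constants $48$ and $56$ have not been optimized, and we do not determine the exact constant in Corollary \ref{cor1}. For prior sets that are not rectangles, we have matched the dependence on the leading angles only. Our optimality statements concern a fixed design and an arbitrary residual. Smaller errors may be possible for random designs or random noise. We have not studied the numerical performance of the estimators.

\newpage
\appendix
\begin{center}
{\Large Supplement}
\end{center}

\section{Technical Tools}

For nonnegative nonincreasing sequences, $x\prec_wy$ means that $\sum_{k\le n}x_k\le\sum_{k\le n}y_k$ for all $n$. Sums and products of sequences are taken termwise. The first lemma collects classical facts.

\begin{Lemma}\label{facts}
Let $B$ and $C$ be matrices of compatible sizes.
\begin{enumerate}
\item[(a)] For $i,j\ge0$,
\[
\sigma_{i+j+1}(B+C)\le\sigma_{i+1}(B)+\sigma_{j+1}(C),\qquad\sigma_{i+j+1}(BC)\le\sigma_{i+1}(B)\,\sigma_{j+1}(C).
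\]
\item[(b)] $\sigma(B+C)\prec_w\sigma(B)+\sigma(C)$ and $\sigma(BC)\prec_w\sigma(B)\sigma(C)$.
\item[(c)] If $x\prec_wy$ are finitely supported, then every unitarily invariant norm of $\diag(x)$ is at most that of $\diag(y)$. Also $zx\prec_wzy$ for every nonnegative nonincreasing sequence $z$.
\item[(d)] If $B$ and $C$ are positive semidefinite, then $\sigma\big((B+C)^{1/2}-B^{1/2}\big)\prec_w\sigma(C^{1/2})$.
\end{enumerate}
\end{Lemma}

The next two lemmas treat the two stages of Algorithm \ref{alg2}, with prior sets as in Theorem \ref{th2}.

\begin{Lemma}\label{pilot}
Let $A=L+E$, $0\le j\le J$ and $h=2^j-1$. If $(a,b)=(a_{h+1}(L),b_{h+1}(L))$ belongs to $\D_{h+1}$, then
\[
\sigma_{d_j+1}(F_j-A_{22})\le(2+\sqrt5)\,R_{\D_{h+1}}(a,b)\,\sigma_{h+1}(E).
\]
\end{Lemma}

\begin{Lemma}\label{merge}
Let $0\le j\le J$ and $\rho\ge0$. If $\sigma_{d_l+1}(F_l-A_{22})\le\rho$ for all $l$ with $j\le l\le J$, then the output of Algorithm \ref{alg2} satisfies
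\[
\sigma_{4d_j+1}(\hat A_{22}-A_{22})\le13\rho .
\]
\end{Lemma}

\subsection*{Proof of the Technical Lemmas}

\noindent{\bf Proof of Lemma \ref{facts}.}
Part (a) is Theorem 3.3.16 of \citet{HJ}. Part (b) consists of the inequalities of Ky Fan and Horn, and the first claim in (c) is the Fan dominance theorem; see \citet[Section IV.2]{Bhatia}. The second claim in (c) follows from summation by parts. Part (d) is the square root case of the theorem of \citet{Ando}, applied to the Ky Fan norms; see also \citet[Theorem X.1.3]{Bhatia}. \quad$\square$

\medskip
\noindent{\bf Proof of Lemma \ref{pilot}.}
Put $\varepsilon=\sigma_{h+1}(E)$, and take $X$ and $Y$ from Proposition \ref{prop}. Then $\|X\|\le\|\tilde X\|\le a$ and $\|Y\|\le\|\tilde Y\|\le b$. Since $\tilde XL$ and $L\tilde Y$ have rank at most $h$, Lemma \ref{facts}(a) gives
\begin{equation}\label{res}
\sigma_{2h+1}(\tilde XA)\le a\varepsilon,\qquad\sigma_{2h+1}(A\tilde Y)\le b\varepsilon .
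\end{equation}
We also use the identity
\begin{equation}\label{a21}
A_{21}=XA_{11}+\tilde XA_{\bullet1}.
\end{equation}

\begin{enumerate}
\item We show that the discarded singular values of $A_{11}$ are small. For $1\le s\le\rank(A_{11})$, we have $\|A_{11}G_s\|=1$ and $\|G_s\|=1/\sigma_s(A_{11})$. By \eqref{res}, \eqref{a21} and its transposed form,
\[
\sigma_{2h+1}(A_{21}G_s)\le a\Big(1+\frac\varepsilon{\sigma_s(A_{11})}\Big),\qquad
\sigma_{2h+1}(G_sA_{12})\le b\Big(1+\frac\varepsilon{\sigma_s(A_{11})}\Big).
\]
As $\D_{h+1}$ is downward closed, every such $s$ with $\sigma_s(A_{11})\ge\varepsilon$ satisfies \eqref{test}. Maximality of $s_j$ gives $\sigma_{s_j+1}(A_{11})\le\varepsilon$. This also holds when $s_j=\rank(A_{11})$, since the left side is then zero.

\item Put $W=A_{21}G_{s_j}$ and $\Pi=I-G_{s_j}A_{11}$. The matrix $\Pi$ is an orthogonal projection, $\|A_{11}\Pi\|\le\varepsilon$ by step 1, and $A_{21}-WA_{11}=A_{21}\Pi$. Hence \eqref{res} and \eqref{a21} give
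\[
\sigma_{2h+1}\big((A_{21}-WA_{11})Y\big)\le2ab\varepsilon .
\]
Let $(\hat a,\hat b)\in\D_{h+1}$ be the pair in \eqref{test} for $s=s_j$. Then $\sigma_{2h+1}([\,-W\;\;I\,])\le(1+4\hat a^2)^{1/2}\le\sqrt5\,\hat a$, so
\[
\sigma_{4h+1}\big([\,-W\;\;I\,]A\tilde Y\big)\le\sqrt5\,\hat ab\varepsilon .
\]

\item By \eqref{identity} and step 2, $\sigma_{6h+1}(A_{22}-F_j)\le(\sqrt5\,\hat ab+2ab)\varepsilon$. Applying the same computation to $A^\T$, with the same $s_j$, gives this bound with $a\hat b$ in place of $\hat ab$. Both $\min(\hat ab,a\hat b)$ and $ab$ are at most $R_{\D_{h+1}}(a,b)$, and the lemma follows. \quad$\square$
\end{enumerate}

\noindent{\bf Proof of Lemma \ref{merge}.}
By Lemma \ref{facts}(a), $\delta_j\le2\rho$. Let $v$ be the largest index with $j_v\le j$, and put $i=j_v$. If $i<j$, then $j<j_{v+1}$, so $\delta_j>\delta_i/2$. Whether or not $i<j$, it follows that $\delta_i\le4\rho$.

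Write $F_{j_u}-F_{j_{u+1}}=P_u+Q_u$, where $P_u$ is the truncation used in the algorithm. Then $\rank(P_u)\le d_{j_u}+d_{j_{u+1}}$ and $\|Q_u\|\le\delta_{j_u}$. Since $F_i=F_J+\sum_{u\ge v}(P_u+Q_u)$,
\[
\hat A_{22}-F_i=\sum_{u<v}P_u-\sum_{u\ge v}Q_u .
\]
We have $d_{l+1}\ge2d_l$, so the first sum has rank at most $d_i+2\sum_{l<i}d_l\le3d_i$. We have $\delta_{j_{u+1}}\le\delta_{j_u}/2$, so the second sum has spectral norm at most $2\delta_i$. Therefore
\[
\sigma_{3d_i+1}(\hat A_{22}-F_i)\le2\delta_i .
\]
If $i=j$, adding $F_j-A_{22}$ gives $\sigma_{4d_j+1}(\hat A_{22}-A_{22})\le2\delta_j+\rho\le5\rho$. If $i<j$, we also use $\sigma_{d_i+d_j+1}(F_i-F_j)\le\delta_i$ and obtain
\[
\sigma_{4d_i+2d_j+1}(\hat A_{22}-A_{22})\le3\delta_i+\rho\le13\rho .
\]
In this case $4d_i+2d_j\le4d_j$, which completes the proof. \quad$\square$

\section{Proofs of the Results in the Main Paper}

\subsection*{Proof of Proposition \ref{prop}}

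Let $r=\rank(L)$. If $h\ge r$, take $X=0$. Otherwise, choose the orthonormal basis $u_1,\dots,u_r$ of the column space so that $U_{11}^\T U_{11}=\diag(a_1^{-2},\dots,a_r^{-2})$. Split $u_i$ into its first $m_1$ coordinates $u_i'$ and its remaining coordinates $u_i''$. The $u_i'$ are mutually orthogonal with squared lengths $a_i^{-2}$. Hence the $u_i''$ are mutually orthogonal with squared lengths $1-a_i^{-2}$. Put
\[
X=\sum_{i=h+1}^ra_i^2\,u_i''(u_i')^\T .
\]
Then $\tilde Xu_i=0$ for $i>h$, so $\rank(\tilde XL)\le h$. Moreover $\sigma_k^2(X)=a_{h+k}^2-1$ for all $k$, and $\tilde X\tilde X^\T=I+XX^\T$. This gives $\sigma_k(\tilde X)\le a_{h+k}$. The matrix $Y$ is obtained in the same way from $L^\T$. \quad$\square$

\subsection*{Proof of Theorem \ref{th1}}

Apply the padding and rotations of Algorithm \ref{alg1} to $A$, $L$ and $E$. They preserve $A_{22}$, the profile of $L$ and $\sigma(E)$. We may therefore assume that $A_{11}=\Lambda$, $A_{21}=Z_{21}$ and $A_{12}=Z_{12}$. Take $X$ and $Y$ from Proposition \ref{prop} with $h=0$, so that $\tilde XA=\tilde XE$ and $A\tilde Y=E\tilde Y$.

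\begin{enumerate}
\item We bound $\Gamma_R$ and $\Gamma_C$. Suppose $T_R<\infty$. By \eqref{a21}, $A_{21}=X\Lambda+\tilde XE_{\bullet1}$. For every vector $y$, the Cauchy--Schwarz inequality gives
\[
\|A_{21}y\|^2\le a_1^2\big(\|\Lambda y\|+\|E_{\bullet1}y\|\big)^2
\le a_1^2\,(1+1.1^{-2})\big(\|\Lambda y\|^2+1.1^2\|E_{\bullet1}y\|^2\big).
\]
Since $1+1.1^{-2}<1.36^2$, we obtain, in the positive semidefinite order,
\[
T_R^{-2}A_{21}^\T A_{21}-\Lambda^2\preceq1.1^2\,E_{\bullet1}^\T E_{\bullet1}.
\]
Monotonicity of eigenvalues yields $\sigma_k(\Gamma_R^{1/2})\le1.1\,\sigma_k(E)$ for all $k$. This is also true when $T_R=\infty$, because then $\Gamma_R=0$. By symmetry, $\sigma_k(\Gamma_C^{1/2})\le1.1\,\sigma_k(E)$.

\item We bound the correction $S-\Lambda$. The matrix $(\Gamma_R+\Gamma_C)^{1/2}$ has the same singular values as $[\,\Gamma_R^{1/2}\;\;\Gamma_C^{1/2}\,]$. Parts (d) and (b) of Lemma \ref{facts} therefore give
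\[
\sigma(S-\Lambda)\prec_w\sigma(\Gamma_R^{1/2})+\sigma(\Gamma_C^{1/2})\prec_w2.2\,\sigma(E).
\]
Consequently,
\begin{equation}\label{H}
H=E+\begin{bmatrix}S-\Lambda&0\\0&0\end{bmatrix}\quad\text{satisfies}\quad\sigma(H)\prec_w3.2\,\sigma(E).
\end{equation}

\item We factor the error. Suppose $T_R<\infty$. Then $A_{21}^\T A_{21}\preceq T_R^2(\Lambda^2+\Gamma_R)\preceq T_R^2S^2$. In particular $\ker S\subseteq\ker A_{21}$, and $W=A_{21}S^\dagger$ satisfies $WS=A_{21}$ and $\|W\|\le T_R$. Since $\hat A_{22}=WA_{12}$, identity \eqref{identity} becomes
\begin{equation}\label{factor}
A_{22}-\hat A_{22}=[\,-W\;\;I\,]E\tilde Y+W(S-\Lambda)Y=[\,-W\;\;I\,]\,H\tilde Y .
\end{equation}
As $T_R\ge4/3$, we have $\|[\,-W\;\;I\,]\|\le(1+T_R^2)^{1/2}\le1.25\,T_R$. Parts (b) and (c) of Lemma \ref{facts} and \eqref{H} now give
\[
\sigma(A_{22}-\hat A_{22})\prec_w1.25\,T_R\big(b_k\sigma_k(H)\big)_k\prec_w4\,T_R\big(b_k\sigma_k(E)\big)_k .
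\]
If $T_C<\infty$, the transposed argument applies with the same $H$ and gives the corresponding bound with $T_C$ and $a_k$. This proves \eqref{b1} in every unitarily invariant norm.

\item Put $z_k=\min(T_Rb_k,T_Ca_k)$, a finite nonincreasing sequence. Lemma \ref{facts}(a), applied to \eqref{factor} and to its transposed form, gives
\[
\sigma_{2k}(A_{22}-\hat A_{22})\le\sigma_{2k-1}(A_{22}-\hat A_{22})\le1.25\,z_k\sigma_k(H).
\]
Hence $\sigma(A_{22}-\hat A_{22})\prec_w2.5\,z\,\sigma(H)\prec_w8\,z\,\sigma(E)$, which proves \eqref{b2}. \quad$\square$
\end{enumerate}

\subsection*{Proof of Theorem \ref{th2}}

If $k>N$, the left side of \eqref{sv} is zero. Otherwise, let $j\le J$ be the least nonnegative integer with $2^j\ge k$. Then $2^j-1\le2(k-1)$, so $4d_j\le48(k-1)$.

For $l\ge j$ we have $2^l\ge k$, so Lemma \ref{pilot} applies to $F_l$. By the monotonicity of \eqref{R}, the sequence $w_n\sigma_n(E)$ is nonincreasing for $n\ge k$. Therefore
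\[
\sigma_{d_l+1}(F_l-A_{22})\le(2+\sqrt5)\,w_k\sigma_k(E),\qquad j\le l\le J.
\]
Lemma \ref{merge} and the inequality $13(2+\sqrt5)<56$ give \eqref{sv}. To obtain \eqref{sq}, split the singular values of the error into consecutive groups of $48$ and bound the $k$th group by \eqref{sv}. The groups with $k>N$ vanish. \quad$\square$

\subsection*{Proof of Theorem \ref{th3}}

For each $k\le K$, we construct square blocks $B_k$ and $B_k'$ in which all rows and columns except the last are observed. The two blocks will differ only in the bottom right entry, which is smaller by $\Delta_k$ in $B_k'$. The use of direct sums follows \citet{CCZ}. The block in step 2 is a version of the familiar example of a small pivot \citep[Remark 3.5]{PN}, and step 1 combines the two mechanisms. In steps 1 and 2 we drop the subscript $k$ and write $\bar x=\sqrt{1-x^2}$.

\begin{enumerate}
\item \emph{Blocks with $k\le r$.} Put $t_*=\min(a'/a,b'/b)$, so that $t_*ab=\min(a'b,ab')$. If $t_*=1$, let $t=1$. Otherwise choose $t\in[1,t_*)$ with $t>(1-\eta)t_*$. Put $\alpha=1/a$, $\beta=1/b$, $\lambda=1/t$ and $e=(0,1,0)^\T$, and define
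\[
u=(\alpha,0,\bar\alpha)^\T,\quad f=(-\bar\alpha,0,\alpha)^\T,\quad
v=(\beta,0,\bar\beta)^\T,\quad g=(-\bar\beta,0,\beta)^\T .
\]
With $z=\bar\lambda e+\lambda f$, let
\[
B=\mu\,uv^\T+\varepsilon\,(\bar\lambda f-\lambda e)e^\T+\varepsilon\,zg^\T .
\]
This expression is an SVD, with singular values $\mu,\varepsilon,\varepsilon$. The three columns of $B$ are
\[
\mu\beta u-\varepsilon\bar\beta z,\qquad\varepsilon(\bar\lambda f-\lambda e),\qquad\mu\bar\beta u+\varepsilon\beta z .
\]
The first two span a plane. With $\kappa=\varepsilon\bar\beta/(\mu\beta)$, its unit normal $\nu$ and the third coordinate $\nu_3$ of that normal are
\[
\nu=\frac{z+\kappa u}{\sqrt{1+\kappa^2}},\qquad\nu_3=\frac{\lambda\alpha+\kappa\bar\alpha}{\sqrt{1+\kappa^2}}>0 .
\]
Choose $\Delta$ so that the third column of $B'$ is orthogonal to $\nu$. Then $B'$ has rank two, and
\[
\Delta=\frac{\kappa\mu\bar\beta+\varepsilon\beta}{\lambda\alpha+\kappa\bar\alpha}
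=\frac\varepsilon{\beta(\lambda\alpha+\kappa\bar\alpha)}\longrightarrow tab\,\varepsilon\qquad(\mu\to\infty).
\]
Thus $\Delta\ge(1-\eta)\min(a'b,ab')\,\varepsilon$ for large $\mu$.

It remains to check the angles of $B'$. The projection onto its column space is $I-\nu\nu^\T$, whose leading $2\times2$ block has eigenvalues $\nu_3^2$ and $1$. The column secants of $B'$ are therefore $1/\nu_3$ and $1$, and $1/\nu_3\to ta$ as $\mu\to\infty$. If $ta<a'$, then $1/\nu_3\le a'$ for large $\mu$. Otherwise $t=1$ and $a=a'>1$, so $\bar\alpha>0$. In that case
\[
(\alpha+\kappa\bar\alpha)^2\ge\alpha^2(1+\kappa^2)\quad\text{whenever}\quad0\le\kappa\le2\bar\alpha/\alpha,
\]
and again $1/\nu_3\le a'$ for large $\mu$.

The matrix $B^\T$ has the same form as $B$, with $\alpha$ and $\beta$ exchanged. So the first two rows of $B$ are independent, they span the row space of $B'$, and the row secants of $B'$ are at most $b'$ and $1$ for large $\mu$.

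\item \emph{Blocks with $r<k\le\ell$.} Here $a=b=1$. Put $t=\min(a',b')$, $\lambda=1/t$ and
\[
B=\varepsilon\begin{bmatrix}-\lambda&\bar\lambda\\\bar\lambda&\lambda\end{bmatrix},\qquad\Delta=t\varepsilon .
\]
Both singular values of $B$ equal $\varepsilon$. The matrix $B'$ has rank one, and its row and column spaces are spanned by $(-\lambda,\bar\lambda)^\T$. Both of its secants equal $t$.

\item \emph{Blocks with $\ell<k\le K$.} Take the $1\times1$ blocks $B_k=[\varepsilon_k]$ and $B_k'=[0]$, so that $\Delta_k=\varepsilon_k$.

\item Form the direct sums of the $B_k$ and of the $B_k'$, move the observed coordinates to the front, and pad with zeros to obtain $A$ and $A'$. On each side this uses $2r+(\ell-r)=r+\ell$ observed and $K$ unobserved coordinates. Property 1 holds once $\mu>\varepsilon_1$.

The secants of a direct sum are those of its blocks, sorted. The block $B_k'$ has at most one column secant above $1$, and that secant is at most $a_k'$. Since $(a_k')$ is nonincreasing, $a_k(A')\le a_k'$. Likewise $b_k(A')\le b_k'$, and the ranks of the blocks add up to $r+\ell$. This is property 2.

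Finally, $A_{22}-A_{22}'$ is diagonal, with entries $\Delta_k\ge(1-\eta)\min(a_k'b_k,a_kb_k')\varepsilon_k$ for $k\le K$. These lower bounds are nonincreasing in $k$, so they also bound the singular values from below. An estimator takes the same value at $A$ and at $A'$, which gives property 3.
\end{enumerate}

For the last assertion, note that step 2 is then empty and $t=1$ throughout step 1. Hence $\bar\lambda=0$, and in both $B$ and $B'$ the second coordinate splits off as a direct summand $[-\varepsilon]$. Delete it. The remaining $2\times2$ block of $B$ has singular values $\mu$ and $\varepsilon$, and that of $B'$ has rank one. The value of $\Delta$ and the leading secants are unchanged, and only $r$ observed coordinates are used. \quad$\square$

\subsection*{Proof of Corollary \ref{cor1}}

For part 1, run Algorithm \ref{alg2} with $\D_k=\D$ for all $k$. If $(a_1,b_1)\in\D$, then $(a_k,b_k)\in\D$ and $w_k\le R_\D(a_1,b_1)$ for all $k$. The claim follows from \eqref{sq}.

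For part 2, fix $(a,b)\in\D$, and take $(a',b')\in\D\cap(1,\infty)^2$ with $a'\ge a$ and $b'\ge b$. Apply Theorem \ref{th3} with $r=\ell=K=1$ and $\varepsilon_1=1$. The matrix $A'$ has rank two, its leading secants lie in $\D$, and it satisfies \eqref{gap} with $r=2$. So \eqref{attain} forces exact recovery of $A_{22}'$. For large $\mu$, the matrix $A$ satisfies \eqref{gap} with $r=1$, and $\|A_{-\max(1)}\|_q=2^{1/q}$. By \eqref{attain} and \eqref{lower},
\[
2^{1/q}\varphi(a,b)\ge(1-\eta)\min(a'b,ab').
\]
Let $\eta\to0$. Nondegeneracy supplies at least one eligible $(a',b')$, so $2^{1/q}\varphi(a,b)\ge ab$. Every point $(ta,tb)\in\D$ with $t>1$ is also eligible and gives $2^{1/q}\varphi(a,b)\ge tab$. Taking the supremum proves part 2. If $\D=[1,\infty)^2$, this supremum is infinite. \quad$\square$

\subsection*{Proof of Corollary \ref{cor2}}

For the upper bound, run Algorithm \ref{alg2} with $\D_k=[1,a_k]\times[1,b_k]$. Then $w_k\le a_kb_k$ for every $A\in\mathcal F$, and \eqref{sq} applies.

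For the lower bound, use the last assertion of Theorem \ref{th3} with $K=N$. Both $A$ and $A'$ belong to $\mathcal F$, they have the same observed blocks, and
\[
\|A_{22}-A_{22}'\|_q\ge(1-\eta)\big\|(a_kb_k\varepsilon_k)_{k\le N}\big\|_q .
\]
By the triangle inequality, any estimator has error at least half this distance at one of the two matrices. Letting $\eta\to0$ finishes the proof. \quad$\square$

\end{document}
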